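# Learning Concealed Labels under Arbitrary Rules: Weak Detection Suffices with Slightly Larger Label Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A concealed label is never requested from annotators. It has to be learned from their answers on a uniformly random set of $L$ out of $K$ insensitive labels. We study the multi-label setting, in which a binary concealed label is an arbitrary known function of the $K$ labels. Suppose that some statistic of $L$ answers, with values in $[-1,1]$, has the correct sign in expectation with margin $\gamma$. Such a margin is necessary even for noiseless learning. We prove that $(1+\eta)L+M$ answers per instance then give a risk estimator with bias at most $\varepsilon$ and magnitude at most $e^M$, where $M=O(\log^2(1/\varepsilon)/(\eta\gamma^2))$. Every VC class is therefore agnostically learnable with a sample size independent of $K$, $L$ and the function. In the worst case, the dependence of the exponent on $\varepsilon$ and $\gamma$ is optimal, and $o(L)$ extra answers do not suffice for a dimension-free bound. If the sample size is unrestricted, the worst-case number of extra answers needed at fixed small $\varepsilon$ and $\gamma$ is $\Theta(\sqrt L)$.

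## 1 Introduction

Weakly supervised learning replaces exact labels by annotations that are easier to obtain. One reason for doing so is that people do not want to be asked about a sensitive label, such as a disease. Li, Wei, Ying, Sun and Xu [1] proposed *learning from concealed labels* for this situation. An annotator sees $L$ random labels out of $K$ insensitive ones and selects the correct label or "none". The sensitive class consists of the instances to which no insensitive label applies.

Their unbiased risk estimator relies on the labels being mutually exclusive. An insensitive instance is then revealed with the known probability $L/K$, and one can divide by it. They leave the multi-label case open. There the sensitive status may be a complicated function of many labels, and the chance of detecting it depends on labels that were not observed. Detection counts alone cannot distinguish a population in which everyone is detected half of the time from one in which half are always detected.

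The usual remedy is to annotate each instance several times. This multiplies the length of the questionnaire. When $L$ is a constant fraction of $K$, high accuracy then requires asking for nearly every label, which defeats concealment.

We show that repetition is unnecessary, whatever the rule defining the concealed label. Our contributions are as follows.

1. We prove that a single, slightly larger label set can estimate a product of expectations over independent label sets.
2. We use this to turn any weak detector into a nearly unbiased risk estimator. Noiseless learnability thus implies agnostic learnability after a small relative increase in $L$, plus a term independent of $K$ and $L$.
3. We give worst-case lower bounds on the sample size and on the increase in $L$.

The table summarizes the results for large $L$, small fixed margin $\gamma$ and excess risk $\varepsilon$, and a fixed VC dimension.

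| Extra labels per instance | Worst-case agnostic sample size |
|---|---|
| at most $\sqrt L$ | infinite |
| $C\gamma^{-1}\log(1/\varepsilon)\sqrt L$ | finite |
| $o(L)$ | unbounded as $L\to\infty$ |
| $\eta L$, for fixed $\eta\in(0,1]$ | $\exp\big(\Theta_\eta(\gamma^{-2}\log^2(1/\varepsilon))\big)$ |

Section 2 discusses earlier work. Section 3 constructs the estimator and bounds its error. Section 4 states the lower bounds, and Section 5 concludes. The remaining proofs are in the appendices.

## 2 Related work

### 2.1 Privacy-label and weakly supervised learning

Concealed labels [1] and complementary labels [2] are learned by inverting the annotation process exactly. Van Rooyen and Williamson [3] give a general theory of this method. For a Boolean rule on all of $\{0,1\}^K$, exact inversion from $L$ labels requires the rule to have degree at most $L$. This already fails for "no label applies" whenever $L<K$.

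Separation conditions similar to our detectability are known to give learnability from indirect supervision in the noiseless case [4]. General reductions from agnostic to noiseless learning [5] compare candidate classifiers on labeled data. That comparison is the missing step here, and Theorem 8 shows that it can be impossible at the original label set size.

### 2.2 Population recovery

Lossy population recovery [6] estimates the probability of a given string when each coordinate is seen with probability $p$. Moitra and Saks [7] gave a polynomial-time algorithm. Polyanskiy, Suresh and Wu [8] determined the sample complexity, $\varepsilon^{-2\max\{1,(1-p)/p\}}$ up to logarithmic factors. These results treat a single conjunction, and for that rule they are sharper than our general bound. To our knowledge, no corresponding theorem for arbitrary rules was known. The duality between bounded estimators and two-point lower bounds in Lemma 5 is standard and also underlies [8].

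### 2.3 Quantum walks and robust polynomials

Our construction borrows two ideas. Quantum walk algorithms update a stored subset instead of drawing a new one, and gain a square root in the spectral gap [9, 10]. We use a classical version with signed weights. The usual passage from quantum algorithms to polynomials doubles the query count, so it would give degree at least $2L$. We need label sets of size close to $L$, together with a dimension-free bound on the estimator. The second idea is Sherstov's [11]: a product of rapidly converging series should be truncated by total order.

## 3 Methodology

### 3.1 Problem setup

Let $\Sigma$ be a finite alphabet and $D\subseteq\Sigma^K$ the set of possible label vectors. The concealed label is given by a known nonconstant rule $c:D\to\{-1,1\}$.

A pair $(x,y)\in\mathcal X\times D$ is drawn from an unknown distribution. Independently, $Y$ is a uniformly random $L$-element subset of $[K]$. The learner receives $x$ and the *view* $(Y,y_Y)$. Each instance is annotated once. The risk of $h:\mathcal X\to\{-1,1\}$ is
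$$R(h)=\Pr[h(x)\ne c(y)].$$
Learning a class $\mathcal H$ is *noiseless* if some $h\in\mathcal H$ has zero risk, and *agnostic* if nothing is assumed.

Recognizing the sensitive class in [1] is the case $D=\{0,e_1,\dots,e_K\}$, with $c(y)=1$ exactly when $y=0$. Here "concealed" means that $c(y)$ is never requested. We make no differential privacy claim.

A *statistic of size $L$* is a real function $g$ of views with $|Y|=L$. Write $\bar g(y)=\mathbb E_Y\,g(Y,y_Y)$. Sizes are rounded down and capped at $K$. A label set can be subsampled, so anything achievable at one size is achievable at every larger size.

**Definition 1** (Detectability and estimators). The rule $c$ is *$\gamma$-detectable at size $L$* if some statistic $g$ of size $L$ satisfies
$$|g|\le1,\qquad c(y)\,\bar g(y)\ge\gamma\quad\text{for all }y\in D.$$
An *$(\varepsilon,B)$-estimator* is a statistic $u$ with
$$|u|\le B,\qquad |\bar u(y)-c(y)|\le\varepsilon\quad\text{for all }y\in D.$$

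For example, let $c(y)=1$ when none of a list of insensitive explanations holds, where each explanation involves at most $k\le L$ labels. A true explanation is fully visible with probability at least $\kappa=\binom Lk/\binom Kk$. The statistic $\kappa/2-\mathbf 1[\text{a true explanation is visible}]$ has margin $\kappa/2$. This covers every width-$k$ DNF or CNF rule, with any number of terms.

### 3.2 Nearly unbiased risk estimator

The direct way to estimate a product of $n$ expectations uses $n$ independent label sets. The next lemma needs far fewer labels.

**Lemma 2.** Let $1\le s\le L$ and $0\le j\le n$ be integers, and let $g_1,\dots,g_j$ be statistics of size $L$ bounded by $1$. There is a statistic $u$ of size $L+8n\sqrt{Ls}$ such that
$$|u|\le\exp\big(22n\sqrt{L/s}\big),\qquad \Big|\bar u(y)-\prod_{i=1}^j\bar g_i(y)\Big|\le2^{-n}\quad\text{for all }y\in\Sigma^K .$$

**Proof sketch.** Consider the walk on label sets that resamples $s$ labels per step. It needs about $L/s$ steps to lose its correlation with the start, and in that time it uses about $L$ new labels. A Chebyshev combination of its first $O(\sqrt{L/s})$ steps has the same effect and uses only $O(\sqrt{Ls})$ new labels. We evaluate all the $g_i$ along one trajectory, with such a combination between consecutive evaluations. Every error can then be bounded in operator norm. Appendix A gives the full proof.

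We also use a known approximation of the sign function [12, Lemma 25]. For $0<\gamma\le1$ and $0<\varepsilon<1/2$, some real polynomial of degree $O(\gamma^{-1}\log(1/\varepsilon))$ is bounded by $1$ on $[-1,1]$ and is within $\varepsilon$ of $\operatorname{sign}(t)$ for $\gamma\le|t|\le1$.

From now on, $\Lambda=\gamma^{-1}\ln(1/\varepsilon)$.

**Theorem 3.** There is an absolute constant $C$ with the following property. Let $c$ be $\gamma$-detectable at size $L$, and let $0<\varepsilon\le1/4$.

1. There is an $(\varepsilon,e^{C\Lambda\sqrt L})$-estimator of size $L+C\Lambda\sqrt L$.
2. For every $\eta\in(0,1]$, there is an $(\varepsilon,e^M)$-estimator of size $(1+\eta)L+M$, where $M=C\Lambda^2/\eta$.

*Proof.* Let $g$ witness detectability. Let $q$ be the polynomial above for error $\varepsilon/2$, of degree $r=O(\Lambda)$. Then $|q(\bar g(y))-c(y)|\le\varepsilon/2$ on $D$.

Write $\|q\|_1$ for the sum of the absolute values of the coefficients. Since $|q|\le 1$ on $[-1,1]$, its coefficients in the Chebyshev basis $(T_i)$ are at most $2$ in absolute value. Also $\|T_i\|_1\le3^i$. Hence $\|q\|_1\le3^{r+1}$. Set
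$$n=2(r+1)+\lceil\log_2(2/\varepsilon)\rceil=O(\Lambda).$$
Apply Lemma 2 to each power $\bar g^{\,j}$ with $j\le r$, and combine the statistics using the coefficients of $q$. The added bias is at most $3^{r+1}2^{-n}\le\varepsilon/2$. For each $s$, this gives an estimator with
$$\text{bias}\le\varepsilon,\qquad\text{size } L+8n\sqrt{Ls},\qquad\text{magnitude}\le\exp\big(23n\sqrt{L/s}\big).$$

Taking $s=1$ proves part 1. For part 2, take $s=\lceil(\eta/16n)^2L\rceil$. Then $\sqrt{L/s}\le16n/\eta$, so the magnitude is at most $\exp(368n^2/\eta)$. The number of extra labels is
$$8n\sqrt{Ls}\le\frac{\eta L}2+8n\sqrt L\le\eta L+\frac{32n^2}{\eta},$$
where the last step is the arithmetic–geometric mean inequality. $\square$

Given an $(\varepsilon,B)$-estimator and $m$ independent examples, let $u_i$ be its value on the $i$th view. Our risk estimator is
$$\widehat R(h)=\frac1m\sum_{i=1}^m\frac{1-h(x_i)u_i}{2}.$$
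Since $R(h)=(1-\mathbb E[h(x)c(y)])/2$ and $Y$ is independent of $(x,y)$, its bias is at most $\varepsilon/2$ for every $h$ and every distribution.

### 3.3 Practical implementation

The estimator is a signed combination of expected products of values of $g$ along a walk. These expectations need not be computed. One can choose a single term with probability proportional to its absolute weight and run the walk once inside the observed label set. The product is then multiplied by the sign of that weight and by the total absolute weight.

This randomized version has the same mean and obeys the same magnitude bound. It makes $O(\Lambda)$ calls to $g$ per example and uses no other information about $c$.

### 3.4 Estimation error bound

**Theorem 4.** Let $\mathcal H$ have VC dimension $d\ge1$, with the usual measurability conditions. Let $\hat h$ minimize $\widehat R$ over $\mathcal H$, using an $(\varepsilon,B)$-estimator. With probability at least $1-\delta$,
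$$R(\hat h)-\inf_{h\in\mathcal H}R(h)\le\varepsilon+O\left(B\sqrt{\frac{d+\ln(1/\delta)}m}\right).$$

*Proof.* The Rademacher complexity of $\mathcal H$ is $O(\sqrt{d/m})$ [13, Section 8.3]. By the contraction principle, the multipliers $u_i$ increase it by a factor of at most $B$. Symmetrization and McDiarmid's inequality give
$$\sup_h|\widehat R(h)-\mathbb E\widehat R(h)|=O\Big(B\sqrt{(d+\ln(1/\delta))/m}\Big)$$
with probability at least $1-\delta$. The excess risk is at most twice this deviation plus twice the bias. $\square$

The next lemma shows that both notions in Definition 1 are necessary. It concerns the simplest learning problem, in which $\mathcal X$ is one point and $\mathcal H$ consists of the two constants. Learners are unrestricted and must succeed with probability at least $2/3$.

**Lemma 5.** Fix the label set size.

1. If $m_0$ examples suffice to identify the correct constant in the noiseless case, then $c$ is $1/(6m_0)$-detectable.
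2. If $B\ge1$ and there is no $(\varepsilon,B)$-estimator, then agnostic learning to excess risk $\varepsilon/4$ needs at least $2B/3$ examples.

The proof is in Appendix B. Combining part 1 with Theorems 3 and 4 gives our main learning result.

**Corollary 6** (Noiseless implies agnostic). Suppose that $m_0$ examples with label sets of size $L$ suffice to learn the two constants in the noiseless case. Let $\eta\in(0,1]$ and $\varepsilon\in(0,1/4]$. With probability $1-\delta$, every class of VC dimension $d$ can be learned agnostically to excess risk $2\varepsilon$ from
$$O\left(e^{2M}\,\frac{d+\ln(1/\delta)}{\varepsilon^2}\right)$$
examples with label sets of size $(1+\eta)L+M$. Here $M=O(m_0^2\ln^2(1/\varepsilon)/\eta)$.

In particular, consider any sequence of rules indexed by $K$. Call a ratio $L/K$ feasible if, at each fixed accuracy, confidence and VC dimension, the sample size stays bounded for all large $K$. The infimum of the feasible ratios is the same for noiseless and for agnostic learning.

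## 4 Lower bounds

### 4.1 Sample size

Population recovery might suggest a sample size polynomial in $1/\varepsilon$. This fails already for majority with a gap.

**Theorem 7.** There are absolute constants $c_0,\varepsilon_0>0$ with the following property. Let $0<\gamma\le1/2$ and $0<\varepsilon\le\varepsilon_0$. Take $L$ sufficiently large and then $K$ sufficiently large. Define
$$D=\Big\{y\in\{-1,1\}^K:\Big|\sum_iy_i\Big|\ge\frac{3\gamma K}{2\sqrt L}\Big\},\qquad c(y)=\operatorname{sign}\sum_iy_i .$$
Then $c$ is $\gamma$-detectable at size $L$, but has no $(\varepsilon,e^{c_0\Lambda^2})$-estimator of size $2L$.

By Lemma 5, every learner needs $e^{\Omega(\Lambda^2)}$ examples for excess risk $\varepsilon/4$, even with label sets of size $2L$. For fixed $\eta$, this matches Theorems 3 and 4 up to the constant in the exponent. The proof is in Appendix C.

### 4.2 Size of the sampled label set

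Both increases in Theorem 3 have the right order in $L$. The rules showing this use large alphabets.

**Theorem 8.**

1. For every sufficiently large $L$, some rule is $1/16$-detectable at size $L$ but has no $(1/4,B)$-estimator of size $L+\sqrt L$, for any $B$.
2. For every $B\ge1$ there is an $\eta>0$ with the following property. For every sufficiently large $L$, some rule is $1/16$-detectable at size $L$ but has no $(1/4,B)$-estimator of size $(1+\eta)L$.

By Lemma 5, no finite sample guarantees excess risk $1/16$ in part 1, and at least $2B/3$ examples are needed in part 2. The proof is in Appendix D.

## 5 Conclusion

With uniformly sampled label sets, weak detectability characterizes dimension-free learning of a binary concealed label, up to a small relative increase in the label set size and an additive constant. The worst-case sample size is quasi-polynomial in $1/\varepsilon$. We have not determined its optimal dependence on $\eta$, nor whether Theorem 8 holds for binary labels.

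## A Proof of Lemma 2

The case $j=0$ is trivial. Give the $L$-subsets of $[K]$ the uniform probability measure and work in the corresponding $L^2$ space. Let $\Pi$ be the orthogonal projection onto the constants, and put $\theta=s/L$.

**The walk.** From $Y$, retain a uniform subset $T$ of size $L-s$ and move to a uniform $L$-set $Z\supseteq T$. The transition operator $W$ is symmetric and fixes the constants. We claim that its other eigenvalues have absolute value at most $1-\theta$.

Call $Y$ and $Y'$ adjacent if $Y'=(Y\setminus\{i\})\cup\{i'\}$ with $i\in Y$ and $i'\notin Y$. Applying the transposition $(i\ i')$ to a step from $Y$ gives a step from $Y'$. With probability $\theta$ we have $i\notin T$. The two retained sets then coincide, and we use the same $Z$ for both steps. Otherwise the two results are equal or adjacent.

Thus $W$ contracts the largest difference of a function across adjacent sets by a factor $1-\theta$. The adjacency graph is connected, so this difference is positive for a nonconstant eigenfunction. The claim follows.

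**Approximating the projection.** Let $k=\lceil3/\sqrt\theta\rceil\le4\sqrt{L/s}$, and define
$$\rho(t)=\frac{T_k((1+\theta)t)}{T_k(1+\theta)},\qquad A=\rho(W).$$
Convexity of $T_k$ on $[1,\infty)$ gives $T_k(1+\theta)\ge1+k^2\theta\ge10$. Hence $\rho(1)=1$, and $|\rho(t)|\le1/10$ for $|t|\le1-\theta$. The Chebyshev recurrence and $1+\theta\le2$ give $\|\rho\|_1\le5^k$.

Put $\Pi_0=A$, and $\Pi_a=A^{a+1}-A^a$ for $a\ge1$. The operator $A$ fixes the constants and has norm at most $1/10$ on their orthogonal complement. Therefore
$$\sum_{a\ge0}\Pi_a=\Pi,\qquad\|\Pi_a\|\le8^{-a}.$$

**Approximating the product.** Fix $y$. Let $G_i$ be multiplication by the function $Y\mapsto g_i(Y,y_Y)$. Then $\|G_i\|\le1$ and
$$\prod_{i=1}^j\bar g_i(y)=\langle\mathbf 1,\Pi G_1\Pi G_2\cdots\Pi G_j\mathbf 1\rangle .$$
For $a=(a_1,\dots,a_j)$, write $|a|=\sum_i a_i$. Define
$$Q(y)=\sum_{|a|\le n}\langle\mathbf 1,\Pi_{a_1}G_1\cdots\Pi_{a_j}G_j\mathbf 1\rangle .$$
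Then
$$\Big|Q(y)-\prod_i\bar g_i(y)\Big|\le\sum_{|a|>n}8^{-|a|}\le4^{-n}\sum_a2^{-|a|}=4^{-n}2^j\le2^{-n}.$$

As a polynomial in $W$, the operator $\Pi_a$ has degree at most $k(a+1)$ and coefficient norm at most $2\cdot5^{k(a+1)}$. So $Q(y)$ is a linear combination of terms
$$\langle\mathbf 1,W^{t_1}G_1\cdots W^{t_j}G_j\mathbf 1\rangle,\qquad t_1+\dots+t_j\le2kn. \tag{1}$$
The coefficients do not depend on $y$. Their absolute values sum to at most
$$\binom{n+j}{j}2^j5^{2kn}\le200^{kn}\le\exp\big(22n\sqrt{L/s}\big).$$

**Using one view.** The term (1) is the expected product of the $g_i$, evaluated at times $t_1+\dots+t_i$ along a stationary walk. The sets visited in $2kn$ steps have a union of size at most $L+2kns\le L+8n\sqrt{Ls}$.

Let $U$ be the observed uniform label set, of the size stated in the lemma. Independently sample a stationary walk, and pad its union to a set $U_0$ with $|U_0|=|U|$. Choose uniformly a permutation of $[K]$ that maps $U_0$ onto $U$, and apply it to the walk.

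Since $U$ is uniform, this permutation is uniform and independent of the walk. The law of the walk is invariant under permutations, so the permuted walk has the same law. It lies inside $U$, so every $g_i$ can be evaluated along it from $(U,y_U)$.

Averaging the product over the auxiliary randomness gives a statistic bounded by $1$ whose mean is (1). The corresponding linear combination of these statistics is the required $u$. $\square$

## B Proof of Lemma 5

For a signed measure $\sigma$ on $D$, let $V\sigma$ be the induced signed measure on views, and write $\sigma(c)=\sum_y\sigma(y)c(y)$. If two view distributions have total variation distance $t$, then distinguishing them with probability $2/3$ requires $m$ samples with $mt\ge1/3$.

**Part 1.** By the minimax theorem, the best margin is
$$\gamma^*=\max_{|g|\le1}\min_{y\in D}c(y)\bar g(y)=\min_{\lambda,\pi_+,\pi_-}\|\lambda V\pi_+-(1-\lambda)V\pi_-\|_1 .$$
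Here $\lambda\in[0,1]$, and $\pi_\pm$ ranges over distributions on $c^{-1}(\pm1)$. At a minimizer, taking total mass gives $|2\lambda-1|\le\gamma^*$. Hence
$$\tfrac12\|V\pi_+-V\pi_-\|_1\le\gamma^*+|2\lambda-1|\le2\gamma^*.$$
The learner distinguishes these two noiseless populations, so $2m_0\gamma^*\ge1/3$.

**Part 2.** The minimax theorem gives a signed measure $\sigma$ with
$$\|\sigma\|_1\le1,\qquad\sigma(c)-B\|V\sigma\|_1>\varepsilon .$$
In particular, $|\sigma(D)|\le\|V\sigma\|_1\le1/B$. Fix $y_0\in D$ and put $\tau=\sigma-\sigma(D)\delta_{y_0}$. Then
$$\tau(D)=0,\qquad\|\tau\|_1\le2,\qquad\tau(c)>\varepsilon,\qquad\|V\tau\|_1\le2/B .$$
Choose a probability distribution $\nu\ge|\tau|/4$ that gives mass $1/2$ to each value of $c$. This is possible because $|\tau|/4$ has mass at most $1/2$.

The measures $P_\pm=\nu\pm\tau/4$ are probability distributions, with $P_+(c)>\varepsilon/4$ and $P_-(c)<-\varepsilon/4$. Under either one, the wrong constant has excess risk greater than $\varepsilon/4$. Their view distributions are at total variation distance at most $1/(2B)$, so $m\ge2B/3$. $\square$

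## C Proof of Theorem 7

**Detection.** Take $g=\operatorname{sign}\sum_{i\in Y}y_i$, with $\operatorname{sign}0=0$. Its mean is an odd, nondecreasing function of $\sum_iy_i$. Let $K\to\infty$ and then $L\to\infty$. At the positive boundary of $D$, the mean tends to $2\Phi(3\gamma/2)-1$, where $\Phi$ is the standard normal distribution function. This exceeds $\gamma$ at $\gamma=1/2$, and by concavity on all of $(0,1/2]$.

**An entire function.** Let $c_0=10^{-5}$ and $B=e^{c_0\Lambda^2}$. Suppose that $u$ is an $(\varepsilon,B)$-estimator of size $2L$. Let the $y_i$ be independent signs with mean $\sin\varphi$, and put $F(\varphi)=\mathbb E\,\bar u(y)$. Then
$$F(\varphi)=\sum_{v\in\{-1,1\}^{2L}}u_v\prod_{i=1}^{2L}\frac{1+v_i\sin\varphi}2,\qquad|u_v|\le B .$$
For complex $\varphi$ we have $|1+\sin\varphi|+|1-\sin\varphi|=2\cosh(\operatorname{Im}\varphi)$. Therefore
$$|F(\varphi)|\le B\exp\big(L(\operatorname{Im}\varphi)^2\big). \tag{2}$$

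Set $a=2\gamma/\sqrt L$, so that $\sin a>3\gamma/(2\sqrt L)$. Consider real $\varphi$ with $|\sin\varphi|\ge\sin a$. Uniformly over such $\varphi$, the probability that $y\in D$ and $c(y)=\operatorname{sign}(\sin\varphi)$ tends to one as $K\to\infty$. Since $B$ does not depend on $K$, for large $K$ we get $|F(\varphi)-\operatorname{sign}(\sin\varphi)|\le2\varepsilon$.

Thus $H=1-F^2$ satisfies $|H|\le5\varepsilon$ at these points. The function $F$ changes sign on $[-a,a]$, so $N=\max_{\mathbb R}|H|\ge1$. Since $H$ depends only on $\sin\varphi$, this maximum is attained at some $\varphi_0\in[-a,a]$.

**Growth near the real line.** Put $b=\max\{36,\ln(2B^2)\}$. By (2), $|H|\le e^{3b}$ on the strip $|\operatorname{Im}\varphi|\le\sqrt{b/L}$. Hadamard's three-lines theorem and $N\ge1$ give
$$|H(\varphi)|\le N\exp\big(3\sqrt{bL}\,|\operatorname{Im}\varphi|\big)$$
on this strip. As $6a\le\sqrt{b/L}$, we obtain $|H|\le Ne^{36\gamma\sqrt b}$ within distance $6a$ of the real line.

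**Interpolation.** Let $J=\lceil52\gamma\sqrt b\rceil$. Interpolate $H$ at the points $a(1+i/J)$ for $0\le i\le J$. Each is within $3a$ of $\varphi_0$. By Lagrange's formula, the interpolant at $\varphi_0$ has absolute value at most
$$5\varepsilon\sum_{i=0}^J\frac{(3J)^J}{i!\,(J-i)!}\le5\varepsilon(6e)^J .$$
By Cauchy's estimate on discs of radius $6a$, the interpolation remainder is at most
$$Ne^{36\gamma\sqrt b}\,2^{-(J+1)}\le N/2 .$$
Hence $1/2\le N/2\le5\varepsilon(6e)^J$. For small enough $\varepsilon_0$, this gives $52\gamma\sqrt b\ge\frac14\ln(1/\varepsilon)$, that is, $b\ge\Lambda^2/208^2$.

On the other hand, $b=\max\{36,\ln2+2c_0\Lambda^2\}$ and $2c_0<208^{-2}$. This is a contradiction once $\varepsilon_0$ is small enough. $\square$

## D Proof of Theorem 8

In both constructions, $y$ encodes two bits $\alpha,\beta$, and $c(y)=1$ exactly when at least one of them is $1$. For each pair of bits we specify a random encoding, with view distribution $V_{\alpha\beta}$. The set $D$ consists of all possible encodings. Put
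$$\Delta=V_{11}-V_{10}-V_{01}+V_{00}.$$
The same alternating sum of the values of $c$ is $-2$. A $(1/4,B)$-estimator would therefore force
$$B\|\Delta\|_1\ge2-4\cdot\tfrac14=1. \tag{3}$$

**Part 1.** Let $K=2L^2$, split the coordinates into two halves, and set $t=\lfloor(L+\sqrt L)/2\rfloor+1$. We use Shamir's secret sharing [14] over a finite field with more than $K$ elements. The first half lists the values, at distinct nonzero points, of a uniform polynomial of degree less than $t$ with constant term $\alpha$. The second half independently encodes $\beta$ in the same way. Any $t$ values from a half determine its bit, and fewer are independent of it.

A label set of size $L$ contains at least $t$ coordinates of a given half with probability tending to $1-\Phi(1)>0.15$. So $\mathbf 1[\text{a recovered bit is }1]-0.07$ has margin at least $1/16$ for large $L$.

No label set of size $L+\sqrt L$ contains $t$ coordinates of both halves. For each fixed label set, the law of the view depends on at most one of the two bits. Thus $\Delta=0$, contradicting (3).

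**Part 2.** Let $\mu$ be a large integer, $J=\lfloor e^\mu/10\rfloor$ and $K=L^2$, with $L\ge J\mu$. Choose $j^*\in[J]$ uniformly. Place $J$ disjoint groups of coordinates uniformly at random. Group $j^*$ has size $L$. The others, called decoys, have size $\mu L$.

Set $\alpha_{j^*}=\alpha$, and let the other $\alpha_j$ be independent uniform bits. Split $\beta$ into uniform XOR shares, one for each group. Independently split each $\alpha_j$ into uniform XOR shares, one for each group other than $j$. Every coordinate in a group carries the group's index and all its shares. The remaining coordinates are blank. The full vector determines $j^*$, $\alpha$ and $\beta$.

If a label set meets every group, it reveals all the shared bits. If it misses only group $j$, it reveals only $\alpha_j$. If it misses two or more groups, it reveals none of them.

Fix $\mu$ and $\eta\ge0$, and use label sets of size $(1+\eta)L$. As $L\to\infty$, the numbers of sampled coordinates in the groups converge in total variation to independent Poisson variables. Their means are $1+\eta$ for $j^*$ and $(1+\eta)\mu$ for the decoys.

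*Detection at size $L$.* Let $E$ be the event that either all groups are met and $\beta=1$, or exactly one group $j$ is missed and $\alpha_j=1$. In the limit, some decoy is missed with probability at most $0.1$. So $\Pr[E]\le0.1$ when $c=-1$, while $\Pr[E]\ge0.9/e>0.33$ when $c=1$. Thus $\mathbf 1[E]-0.2$ has margin at least $1/16$ for large $L$.

*No bounded estimator.* The joint law of $j^*$ and the group counts does not depend on $(\alpha,\beta)$. When some group is missed, the conditional law of the view does not depend on $\beta$. These outcomes contribute nothing to $\Delta$.

Suppose all groups are met. Condition on the vector of counts and on the count $k\ge1$ of group $j^*$. Then $j^*$ is uniform among the $N_k$ groups with count $k$. The view is generated from the counts and the revealed bits by a procedure that does not depend on $(\alpha,\beta,j^*)$.

Relative to uniform bits, the $\alpha_j$ of these $N_k$ groups have density equal to twice the fraction of them that equal $\alpha$. The total variation distance between the cases $\alpha=0$ and $\alpha=1$ is therefore the expected absolute mean of $N_k$ uniform signs. This is at most $N_k^{-1/2}$. Applying the bound for each value of $\beta$ gives
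$$\|\Delta\|_1\le4\,\mathbb E\big[N_k^{-1/2}\,\mathbf 1[k\ge1]\big]. \tag{4}$$

In the Poisson limit with $\eta=0$, the law of $k$ does not depend on $\mu$. Given $k\ge1$, the variable $N_k-1$ is binomial with mean $(J-1)e^{-\mu}\mu^k/k!$, which tends to infinity with $\mu$. By dominated convergence, the right side of (4) tends to zero.

Fix $\mu$ so that this limiting value is below $1/(2B)$. It is continuous in $\eta$. Hence, for some $\eta>0$ and all large $L$, we have $\|\Delta\|_1<1/B$. This contradicts (3). $\square$
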